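# Parameter-free, Dynamic, and Strongly-Adaptive Regret from One Wealth Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Cutkosky (2020) that one efficient online learner can be parameter-free, strongly adaptive, and optimal for dynamic regret on every interval, with all bounds depending on squared gradient norms. Our algorithm runs $O(\log T)$ copies of gradient descent with constant step sizes and never restarts them. Each copy carries a scalar weight, and all the guarantees follow from two inequalities for these weights. The proof needs no covering intervals, no parameter-free subroutine, and no partition of the comparator's path. It also sharpens the logarithmic factors, and the algorithm projects onto the domain once per round.

## 1. Three Kinds of Adaptivity

In online linear optimization, a learner repeatedly picks a point $w_t$ in a convex set $W$, observes a vector $g_t$, and pays $\langle g_t,w_t\rangle$. Convex losses reduce to this game by taking subgradients. On an interval $I=[a,b]$ of the $T$ rounds, the regret against comparators $\mathbf u=(u_1,\dots,u_T)$ in $W$ is

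$$R_I(\mathbf u)=\sum_{t\in I}\langle g_t,w_t-u_t\rangle .$$

We write $R_I(u)$ when every $u_t$ equals $u$. Bounds are expressed through the diameter $D$ of $W$ and the quantities

$$V_I=\sum_{t\in I}\|g_t\|^2,\qquad V=V_{[1,T]},\qquad P_I=\sum_{t=a}^{b-1}\|u_{t+1}-u_t\| .$$

Three refinements of the minimax rate $D\sqrt T$ have been studied extensively. *Parameter-free* methods replace $D$ by $\|u\|$ (Orabona & Pál, 2016; Cutkosky & Orabona, 2018). *Strongly adaptive* methods have small regret on every interval (Daniely et al., 2015; Jun et al., 2017). *Dynamic* bounds let the comparator move (Zinkevich, 2003; Zhang et al., 2018).

Cutkosky (2020) achieved all three at once. His Theorem 6 gives one algorithm with

$$R_I(\mathbf u)\le O\big((D+P_I)\log(T+TV_I)\sqrt{1+V_I}\big),\tag{A}$$

$$R_I(u)\le O\big(D(\log^2T+\sqrt{|I|\log T})\big),\tag{B}$$

$$R_{[1,T]}(u)\le O\big(\log T+\|u\|\sqrt{V\log(e+\|u\|V)}\big).\tag{C}$$

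Here we have padded the arguments of the logarithms to keep them positive, in (A) exactly as in his equation (4). The algorithm takes $O(d\log(T)\,\tau)$ time per round in dimension $d$, where $\tau$ is the cost of a projection. His Theorem 7 adds that

$$R_I(\mathbf u)\le \tilde O\big(P_I+D+\sqrt{D(P_I+D)V_I}\big).\tag{D}$$

That proof imports a second-order parameter-free learner and establishes a dynamic bound for it under changing constraints. It then stacks $\log T$ layers of such learners over geometric covering intervals. A final argument cuts the comparator's path into pieces.

Other routes to dynamic regret on intervals also use substantial machinery. Zhang et al. (2020) and Aggarwal (2026) aggregate learners over dyadic windows. Jacobsen et al. (2026) obtain second-order interval bounds, even with movement costs, from covering intervals and a sleeping-experts method built on parameter-free regularizers. The reduction of Wang et al. (2026) takes a strongly adaptive algorithm as input. These results address the interval bounds rather than (C). Closest to us in spirit are Jacobsen & Cutkosky (2022), who add together $O(\log T)$ fixed-rate mirror descent learners. Their guarantee is parameter-free and dynamic, but concerns the whole horizon.

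We prove (A)–(D) together without invoking any regret theorem. The ingredients of the algorithm are known:

- The weight update is Prod with multiple learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). There is one learner per rate, as in MetaGrad (van Erven & Koolen, 2016) and Ader (Zhang et al., 2018).
- The origin has a frozen weight, like the benchmark in $(\mathcal A,\mathcal B)$-Prod (Sani et al., 2014).
- Weights are replenished, in the manner of fixed share (Herbster & Warmuth, 1998).
- Constraints are handled by the gradient correction of Cutkosky (2020), which refines Cutkosky & Orabona (2018). We need only its fixed-domain case, which we reprove. Zhao et al. (2025) and Wang et al. (2026) likewise use it to move the problem to a ball.

Our contribution is to observe that, when these are combined, the weights that certify interval regret also sum to the *wealth* of coin betting (Orabona & Pál, 2016). The parameter-free bound therefore needs no algorithm of its own.

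## 2. Setting, Notation, and Strategy

Let $W\subset\mathbb R^d$ be closed and convex, with $0\in W$ and Euclidean diameter $D>0$. Thus $\|u\|\le D$ on $W$. We assume $\|g_t\|\le1$, and that the learner knows $W$, $D$ and $T\ge2$. Let $B$ be the closed unit ball, and let $\Pi_K$ be the projection onto a closed convex set $K$.

We use two standard properties of projections. For $u\in K$,

$$\langle x-\Pi_Kx,\ \Pi_Kx-u\rangle\ge0\qquad\text{and}\qquad\|\Pi_Kx-u\|\le\|x-u\|.$$

We also use $\ln s\le s-1$ for $s>0$, and $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$.

The learning rates form the grid

$$H=\big\{2^{-2-k}:\ k=0,1,\dots,\lceil\log_2\sqrt T\rceil\big\}.$$

They lie in $[1/(8\sqrt T),\,1/4]$ and sum to at most $1/2$.

### 2.1. Overview of the Proof

Each rate $\eta\in H$ has a direction $y^\eta_t\in B$ and a wealth $p^\eta_t>0$. We show that total wealth is at most a budget $\epsilon$ minus the cumulative loss. We also show that regret on $[a,b]$ is controlled by $\ln(p^\eta_{b+1}/p^\eta_a)$.

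Wealth always stays between an inverse polynomial and a polynomial in $T$, which gives the interval bounds. On $[1,T]$, a large final wealth means a very negative cumulative loss. This offsets the logarithm and gives the parameter-free bound.

## 3. Learning with Replenished Wealth

We first set the constraint aside. The learner in this section proposes points $x_t\in\mathbb R^d$ and receives vectors $h_t$ with $\|h_t\|\le\|g_t\|$. Section 4 specifies these vectors.

Fix $\epsilon>0$, and start from $y_1^\eta=0$ and $p_1^\eta=\epsilon\eta$. In round $t$, propose

$$x_t=2Dz_t,\qquad\text{where}\quad z_t=\frac{\sum_{\eta\in H}\eta\,p_t^\eta\,y_t^\eta}{2D+\sum_{\eta\in H}\eta\,p_t^\eta}.\tag{1}$$

After receiving $h_t$, update each rate by

$$y_{t+1}^\eta=\Pi_B(y_t^\eta-\eta h_t),\qquad p_{t+1}^\eta=p_t^\eta\big(1+\eta\langle h_t,z_t-y_t^\eta\rangle\big)+\frac{\epsilon\eta}{T}.\tag{2}$$

The term $2D$ in the denominator of (1) is the frozen weight of the origin.

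**Proposition 1.** *Every wealth satisfies $p_t^\eta\ge\epsilon\eta/T$. For every $b\le T$,*

$$\sum_{\eta\in H}p_{b+1}^\eta\le\epsilon-\sum_{t=1}^b\langle h_t,x_t\rangle.\tag{3}$$

*For every $\eta\in H$, every interval $I=[a,b]$, and all $v_a,\dots,v_b\in B$,*

$$\sum_{t\in I}\langle h_t,z_t-v_t\rangle\le\frac1\eta\left(\ln\frac{p_{b+1}^\eta}{p_a^\eta}+2+2\sum_{t=a}^{b-1}\|v_{t+1}-v_t\|\right)+5\eta V_I.\tag{4}$$

*Proof.* Put $s_t^\eta=\eta\langle h_t,z_t-y_t^\eta\rangle$. If the wealths in round $t$ are positive, then $z_t\in B$, and so $|s_t^\eta|\le2\eta\|g_t\|\le\frac12$. The lower bound on wealth follows from (2) by induction.

Let $S_t=\sum_\eta\eta p_t^\eta$. By (1),

$$\sum_\eta p_t^\eta s_t^\eta=\big\langle h_t,\ S_tz_t-(2D+S_t)z_t\big\rangle=-\langle h_t,x_t\rangle .$$

Now sum the wealth update over $\eta$ and over $t\le b$. The initial wealths and the additive terms contribute $(1+b/T)\,\epsilon\sum_\eta\eta\le\epsilon$, which proves (3).

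For (4), fix $\eta$ and drop the superscripts. Since $\ln(p_{t+1}/p_t)\ge\ln(1+s_t)\ge s_t-s_t^2$, we have

$$\eta\langle h_t,z_t-y_t\rangle\le\ln\frac{p_{t+1}}{p_t}+4\eta^2\|g_t\|^2 .$$

Expanding $\|y_{t+1}-v_t\|^2\le\|y_t-\eta h_t-v_t\|^2$, as in Zinkevich (2003), gives

$$\eta\langle h_t,y_t-v_t\rangle\le\tfrac12\|y_t-v_t\|^2-\tfrac12\|y_{t+1}-v_t\|^2+\tfrac12\eta^2\|g_t\|^2 .$$

Add these two inequalities and sum over $I$. The logarithms telescope. The squared distances contribute at most

$$\tfrac12\|y_a-v_a\|^2+\sum_{t=a}^{b-1}\Big(\tfrac12\|y_{t+1}-v_{t+1}\|^2-\tfrac12\|y_{t+1}-v_t\|^2\Big)\le2+2\sum_{t=a}^{b-1}\|v_{t+1}-v_t\|,$$

because $v\mapsto\frac12\|y-v\|^2$ is $2$-Lipschitz on $B$ when $y\in B$. Dividing by $\eta$ proves (4). $\square$

## 4. Enforcing the Constraint

To stay in $W$, we play the projection of $x_t$. If a gradient step would push $x_t$ further outward, we remove the gradient's normal component. This completes the algorithm.

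> **Algorithm 1** Replenished Wealth
>
> **Input:** $W$, $D$, $T$, and $\epsilon>0$.
>
> Set $y_1^\eta=0$ and $p_1^\eta=\epsilon\eta$ for $\eta\in H$. For $t=1,\dots,T$:
>
> 1. Compute $x_t$ by (1). Play $w_t=\Pi_W(x_t)$ and observe $g_t$.
> 2. Let $n_t=x_t-w_t$. If $\langle g_t,n_t\rangle\ge0$, set $h_t=g_t$. Otherwise set $h_t=g_t-\langle g_t,n_t\rangle\,n_t/\|n_t\|^2$.
> 3. Apply (2) for every $\eta\in H$.

**Proposition 2.** *In every round, $\|h_t\|\le\|g_t\|$, and*

$$\langle g_t,w_t-u\rangle\le\langle h_t,x_t-u\rangle\qquad\text{for all }u\in W.\tag{5}$$

*Proof.* The vector $h_t$ is either $g_t$ or its orthogonal projection onto $n_t^\perp$, so $\|h_t\|\le\|g_t\|$. In both cases $\langle h_t,n_t\rangle\ge0$ and $h_t=g_t+cn_t$ for some $c\ge0$. Hence

$$\langle h_t,x_t-u\rangle-\langle g_t,w_t-u\rangle=\langle h_t,n_t\rangle+c\langle n_t,w_t-u\rangle\ge0.\qquad\square$$

## 5. Main Result

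Since (4) holds for every rate, we may choose the rate in hindsight.

**Proposition 3.** *For all $A\ge1$ and $U\in[0,T]$, some $\eta\in H$ satisfies*

$$\frac A\eta+5\eta U\le10\big(A+\sqrt{AU}\big)\qquad\text{and}\qquad\eta^{-2}\le64(1+U).$$

*Proof.* Let $m=\max\{1,\sqrt{U/A}\}$. Since $1\le m\le\sqrt T$, some $\eta\in H$ has $4m\le1/\eta\le8m$. Using $U\le Am^2$, we get $A/\eta+5\eta U\le(8+\frac54)Am$. Finally, $Am\le A+\sqrt{AU}$ and $m^2\le1+U$. $\square$

**Theorem 4.** *Algorithm 1 uses $O(d\log T)$ arithmetic operations and one projection onto $W$ per round. For every interval $I\subseteq[1,T]$ and every comparator sequence in $W$,*

$$R_I(\mathbf u)\le20\Big(DL+P_I+\sqrt{D(DL+P_I)V_I}\Big),\qquad L=2+\ln\Big(8T^{3/2}\Big(1+\frac{DT}\epsilon\Big)\Big).\tag{6}$$

*On the same run, every $u\in W$ satisfies*

$$R_{[1,T]}(u)\le\epsilon+10\|u\|\Big(\Lambda+\sqrt{\Lambda V}\Big),\qquad\Lambda=1+\ln\Big(1+\frac{128\|u\|(1+V)}\epsilon\Big).\tag{7}$$

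*Proof.* The running time holds because $|H|=O(\log T)$ and projecting onto $B$ is a rescaling.

*The interval bound.* Taking $u=0$ in (5) gives $-\langle h_t,x_t\rangle\le-\langle g_t,w_t\rangle\le D$. So (3) yields $p_{b+1}^\eta\le\epsilon+DT$. Also $p_a^\eta\ge\epsilon\eta/T\ge\epsilon/(8T^{3/2})$. Therefore $\ln(p_{b+1}^\eta/p_a^\eta)+2\le L$.

Apply (5), and then (4) with $v_t=u_t/(2D)$. For every $\eta\in H$,

$$R_I(\mathbf u)\le2D\sum_{t\in I}\langle h_t,z_t-v_t\rangle\le2D\left(\frac{L+P_I/D}\eta+5\eta V_I\right).$$

Proposition 3 with $A=L+P_I/D$ and $U=V_I$ gives (6).

*The parameter-free bound.* For $u=0$, (7) follows from (5) and (3). Otherwise write $u=rv$ with $r=\|u\|$. Take the rate $\eta$ that Proposition 3 provides for $A=\Lambda$ and $U=V$, and put $p=p_{T+1}^\eta$. Since $x_t=2Dz_t$,

$$x_t-u=\kappa x_t+r(z_t-v),\qquad\text{where }\kappa=1-\frac r{2D}\in\big[\tfrac12,1\big].$$

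By (3), $\kappa\sum_{t=1}^T\langle h_t,x_t\rangle\le\kappa(\epsilon-p)\le\epsilon-p/2$. Combining this with (5), and with (4) for the constant comparator $v$, gives

$$R_{[1,T]}(u)\le\epsilon-\frac p2+\frac r\eta\Big(\ln\frac p{\epsilon\eta}+2\Big)+5r\eta V .$$

From $\ln s\le s-1$ and $\eta^{-2}\le64(1+V)$,

$$\ln\frac p{\epsilon\eta}+2=\Big(\ln\frac{\eta p}{2r}+1\Big)+\Big(\ln\frac{2r}{\epsilon\eta^2}+1\Big)\le\frac{\eta p}{2r}+\Lambda .$$

The terms in $p$ cancel, leaving $R_{[1,T]}(u)\le\epsilon+r(\Lambda/\eta+5\eta V)$. Our choice of $\eta$ gives (7). $\square$

## 6. Optimal Dynamic Regret and the Original Bounds

We now read off the statements of Cutkosky (2020). Those statements suppress some dependence on $D$. Specifically, they omit $D$ inside logarithms and an additive term of the form $\|u\|\log(\cdot)$, which appear in his Theorems 3 and 1 respectively. The corollary follows the same convention, while Theorem 4 hides nothing.

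**Corollary 5.** *With $\epsilon=1$, Algorithm 1 satisfies (A), (B), (C) and (D), and takes $O(d\log T+\tau)$ time per round.*

*Proof.* We have $L=O(\log T)$, so (6) gives (D) directly.

Since $D\le DL+P_I\le L(D+P_I)$, the right side of (6) is at most $20L(D+P_I)(1+\sqrt{V_I})$. This gives (A).

With $P_I=0$ and $V_I\le|I|$, (6) becomes $O\big(D(\log T+\sqrt{|I|\log T})\big)$. This gives (B), with $\log T$ in place of $\log^2T$.

In (7), $\|u\|\le D$ and $V\le T$ imply $\Lambda=O(\log(e+\|u\|V))$ and $1+10\|u\|\Lambda=O(\log T)$. This gives (C).

Finally, $\tau$ is the time to project onto a set $\{(y,z):x+y-zx\in W,\ z\in[0,1]\}$ with $x\in W$. For $x=0$ this set is $W\times[0,1]$, so projecting onto $W$ costs at most $\tau$. $\square$

**Remark.** No algorithm can avoid the two suppressed terms. Take $W=[0,D]$, and suppose a learner guarantees $R_{[1,T]}(0)\le E$, where $E=\Theta(\log T)$. The environment may play $g_t=1$ followed by zeros, so necessarily $w_t\le E-\sum_{s<t}g_sw_s$. Against $g_t\equiv-\gamma$, the learner therefore gains at most $Ee^{\gamma T}$. For $D=Ee^{\gamma T}$, this forces $R_{[1,T]}(D)\ge D(\gamma T-1)$. The choice $\gamma=1$ rules out a constant independent of $D$ in (B), and $\gamma=T^{-1/2}$ does the same in (C).

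## 7. Conclusion

One wealth update yields parameter-free, strongly adaptive and optimal dynamic regret. Inequality (4) reduces regret to the growth of log-wealth, and inequality (3) bounds that growth in two ways, one for intervals and one for small comparators. The dimension enters only the running time, so the regret bounds hold unchanged in a Hilbert space.

As in the original result, the algorithm uses $T$ and a bound on the gradients, and its interval bounds involve $\log T$ even on short intervals. It would be interesting to know whether an equally short argument can handle an unknown gradient scale, or can work with fewer than $\log T$ rates.
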